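\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\avg}{avg}

\title{Compositions with Fully Linear Models:\\ Subgradient Error Bounds on the Whole Trust Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

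\begin{abstract}
Derivative-free methods for minimizing $g\circ F$ often keep the nonsmooth function $g$ and replace the smooth map $F$ by a fully linear model on a ball of radius $\Delta$. For convex $g$, Hare proved that the resulting subgradients have error $O(\Delta)$ at the centre of the ball, provided the model interpolates $F$ there. Assuming that $\nabla F$ is locally Lipschitz, we prove two bounds that cover the whole ball and need no interpolation. First, if $g$ is Lipschitz and semi-algebraic (or definable), convex or not, then the mean error over the ball is $O(\Delta)$ for every centre. For general convex $g$ the best exponent is $1/2$. Second, if $g$ is either convex or definable, then for almost every centre the largest error over the ball is $O(\Delta)$. We determine the optimal asymptotic constant, which is at most Hare's. For definable $g$ both results extend to models of any order, with no loss of order.
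\end{abstract}

\section{Introduction}\label{sec:intro}

Derivative-free optimization (DFO) deals with functions that can be evaluated, typically by running a simulation, but whose derivatives are unavailable. A model-based DFO method approximates such a function on a trust region $B_\Delta(\bar x)$ around a focal point $\bar x$, and computes its steps from the approximation. The standard accuracy requirement is that the models be \emph{fully linear} \cite{CSV}: throughout the trust region, values have error $O(\Delta^2)$ and gradients have error $O(\Delta)$.

Many nonsmooth objectives have the form $f=g\circ F$, where $g$ is known and only the smooth map $F:\R^n\to\R^m$ is simulated. One then builds fully linear models $\tilde F_\Delta$ of $F$ and works with $\tilde f_\Delta=g\circ\tilde F_\Delta$. Methods of this type exist for the max-function \cite{HN}, the $\ell_1$ norm \cite{LMW}, general convex $g$ \cite{GJV}, and nonconvex selections of smooth functions \cite{LM}. It is natural to ask how much of the accuracy of $\tilde F_\Delta$ passes to $\tilde f_\Delta$. For smooth $g$, see \cite{CHJ}.

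Hare \cite{Hare} studied this question for convex lower semi-continuous (lsc) $g$, with $F(\bar x)\in\inte\dom g$. His bound on function values is $O(\Delta^2)$ on the whole trust region. His main theorem \cite[Thm 2]{Hare} states that the Hausdorff distance between $\partial f(\bar x)$ and $\partial\tilde f_\Delta(\bar x)$ is at most
\begin{equation}\label{eq:hare}
M\sqrt m\,\kappa_G\,\Delta,\qquad M=\max\{\|w\|:w\in\partial g(F(\bar x))\},
\end{equation}
where $\kappa_G$ is the gradient error constant of the models. This bound concerns the single point $\bar x$. It also requires $\tilde F_\Delta(\bar x)=F(\bar x)$, which regression models need not satisfy. Examples in \cite{Hare} show that the error may fail to tend to zero if any of these restrictions is dropped.

General stability theory gives some information away from $\bar x$, at the cost of a square root. Davis and Drusvyatskiy \cite{DD} show that weakly convex functions at uniform distance $\delta$ have subdifferential graphs at distance $O(\sqrt\delta)$; see also \cite{Royset}. Such results compare subgradients at different points. For comparison at the same point, Chazal, Cohen-Steiner and M\'erigot \cite[Cor III.6]{CCM} bound the $L^1$ distance between the gradients of two convex functions by $O(\sqrt\delta)$. When it applies to $f$ and $\tilde f_\Delta$, their inequality gives a mean error of $O(\Delta^{1/2})$ on the trust region. Carlier, Delalande and M\'erigot \cite[Cor 2.2]{CDM} bound integrals of the local oscillation of $\partial g$ linearly in the radius. Their integrals are over balls in $\R^m$, however, and the image of $F$ may be a null set.

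In this paper we recover the full order on the whole trust region, comparing subgradients at the same point and assuming no interpolation. We treat models of any order $p$, where $p=1$ means fully linear. If $g$ is Lipschitz and definable (for example semi-algebraic), then the mean error is $O(\Delta^p)$ at \emph{every} focal point, with a locally uniform constant. Convexity is not needed, and convexity alone gives only the exponent $p/2$ (Section \ref{sec:mean}). At \emph{almost every} focal point more is true: the bound \eqref{eq:hare} holds at all points of the trust region, up to a term $o(\Delta)$. We prove this for every convex $g$, and prove its order $p$ analogue for every definable $g$ (Section \ref{sec:uniform}). Unlike \cite{Hare}, we assume that the $p$-th derivative of $F$ is locally Lipschitz, as is usual when such models are constructed. Examples show that this assumption is needed and that the exponents are optimal.

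\section{Models of Order $p$ and other Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $B_\Delta(x)$ for the open ball, $\nabla F$ for the $m\times n$ Jacobian, and $\avg_B$ for the Lebesgue mean over $B$. A map is $\cC^{p,1}$ if it is $\cC^p$ and its $p$-th derivative is locally Lipschitz. Throughout, $p\ge1$ is an integer.

\begin{definition}[Models of Order $p$]\label{def:models}
Let $F:\R^n\to\R^m$ be $\cC^1$. The $\cC^1$ maps $\{\tilde F_\Delta:\Delta\in(0,\bar\Delta)\}$ are \emph{models of order $p$ of $F$ at $\bar x$}, with constants $\kappa_F,\kappa_G>0$, if
\[
|F_i(y)-\tilde F_{i,\Delta}(y)|\le\kappa_F\Delta^{p+1}
\quad\text{and}\quad
\|\nabla F_i(y)-\nabla\tilde F_{i,\Delta}(y)\|\le\kappa_G\Delta^p
\]
for all $i=1,\dots,m$, $\Delta\in(0,\bar\Delta)$ and $y\in B_\Delta(\bar x)$.
\end{definition}

Models of order $1$ are the fully linear models of \cite{Hare}, and fully quadratic models have order $2$. We always put $f=g\circ F$ and $\tilde f_\Delta=g\circ\tilde F_\Delta$.

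A function is \emph{definable} if its graph belongs to a fixed o-minimal expansion of the real field \cite{vdD}. Semi-algebraic functions are definable. These include the max-function, the $\ell_1$ and $\ell_2$ norms, ordered eigenvalues, quantiles, and all piecewise affine functions with finitely many pieces. Neither $F$ nor its models are assumed to be definable.

Except in Corollary \ref{cor:boundary}, we take $g$ to be finite-valued with
\begin{equation}\label{eq:lip}
|g(z)-g(z')|\le L\|z-z'\|_\infty\qquad\text{for all }z,z'\in\R^m.
\end{equation}
This covers the setting of \cite{Hare}. Indeed, let $g$ be convex lsc, or definable and locally Lipschitz on $\inte\dom g$. On any compact cube $Q\subset\inte\dom g$ it satisfies \eqref{eq:lip} for some $L$. The function $z\mapsto\min_{z'\in Q}\{g(z')+L\|z-z'\|_\infty\}$ equals $g$ on $Q$, satisfies \eqref{eq:lip} everywhere, and inherits convexity or definability. If $F(\bar x)\in\inte Q$ and $\Delta$ is small, substituting it for $g$ changes neither $f$ nor $\tilde f_\Delta$ on $B_\Delta(\bar x)$. The interiors of countably many cubes cover $\inte\dom g$, so statements about almost every $\bar x$ also carry over.

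We use the Clarke subdifferential $\partial g$ \cite[Ch 2]{Clarke}. It has closed graph, its values are nonempty, and its elements satisfy $\|w\|_1\le L$. Moreover,
\begin{equation}\label{eq:chain}
\partial f(y)\subseteq\nabla F(y)^\top\partial g(F(y)),
\end{equation}
and likewise for $\tilde f_\Delta$. For convex $g$, equality holds and $\partial f$ is the subdifferential used in \cite{Hare}. We measure the error at $y$ by
\[
E_\Delta(y)=\max\{\|v-\tilde v\|:v\in\partial f(y),\ \tilde v\in\partial\tilde f_\Delta(y)\},
\]
which is at least the Hausdorff distance between the two sets. To estimate it, define
\begin{gather*}
\mu(z)=\max_{w\in\partial g(z)}\|w\|_1,\qquad
W(z,\eps)=\bigcup_{\|e\|_\infty\le\eps}\partial g(z+e),\\
\sigma_F(y,\eps;u)=\max_{w,w'\in W(F(y),\eps)}\ip{w-w'}{\nabla F(y)u},\qquad
\sigma_F(y,\eps)=\max_{\|u\|=1}\sigma_F(y,\eps;u).
\end{gather*}
Thus $\sigma_F(y,\eps)$ is the diameter of the compact set $\nabla F(y)^\top W(F(y),\eps)$. The functions $E_\Delta$, $\mu$ and $\sigma_F$ are upper semi-continuous, hence measurable.

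\begin{lemma}\label{lem:split}
For models of order $p$ and all $y\in B_\Delta(\bar x)$,
\[
E_\Delta(y)\le\mu(\tilde F_\Delta(y))\,\kappa_G\Delta^p+\sigma_F(y,\kappa_F\Delta^{p+1}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:chain}, $v=\nabla F(y)^\top w$ and $\tilde v=\nabla\tilde F_\Delta(y)^\top\tilde w$ with $w\in\partial g(F(y))$ and $\tilde w\in\partial g(\tilde F_\Delta(y))$. Both $w$ and $\tilde w$ lie in $W(F(y),\kappa_F\Delta^{p+1})$, and
\[
v-\tilde v=\sum_{i=1}^m\tilde w_i\big(\nabla F_i(y)-\nabla\tilde F_{i,\Delta}(y)\big)+\nabla F(y)^\top(w-\tilde w).\qedhere
\]
\end{proof}

If $g$ is convex and $\tilde F_\Delta(\bar x)=F(\bar x)$, then subgradients at $\bar x$ can be paired so that $w=\tilde w$. The second term disappears, and \eqref{eq:hare} follows from $\mu(F(\bar x))\le M\sqrt m$. This is Hare's argument. Our task is to control the second term, which does not depend on the choice of model.

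We use three known facts when $g$ is definable. In this case the graph of $\partial g$ is also definable.
\begin{enumerate}
\item[(D1)] A definable set-valued map with nonempty values has a definable selection. For a definable function $\psi(c,t)$ with $t\in\R$, there is a $k$ such that, for each parameter $c$, removing finitely many points from $\R$ leaves at most $k$ open intervals, on each of which $\psi(c,\cdot)$ is $\cC^1$ and monotone. These are definable choice and a consequence of $\cC^1$ cell decomposition \cite[Ch 6, 7]{vdD}.
\item[(D2)] If $z(\cdot)$ is an absolutely continuous curve, then for almost every $t$ we have $(g\circ z)'(t)=\ip{w}{z'(t)}$ for all $w\in\partial g(z(t))$ \cite[Thm 5.8]{DDKL}.
\item[(D3)] There is a finite partition of $\R^m$ into embedded $\cC^{p+1}$ manifolds $\cM$, on each of which $g$ is $\cC^{p+1}$, with the following property \cite[Thm 1]{BHS}. Each $\bar z\in\cM$ has a neighbourhood $V$ and a constant $c$ such that
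\[
\|\Pi_zw-\nabla_{\cM}g(z)\|\le c\|z'-z\|\qquad\text{for all }z\in V\cap\cM,\ z'\in V,\ w\in\partial g(z').
\]
Here $\Pi_z$ is the orthogonal projection onto the tangent space of $\cM$ at $z$, and $\nabla_\cM g$ is the gradient of $g|_\cM$.
\end{enumerate}
The inequality in (D3) is stated in \cite{BHS} for $z'\notin\cM$. The case $z'\in\cM$ is clear if $\cM$ is open. Otherwise $\cM$ is a null set, so $\partial g(z')$ is the convex hull of limits of gradients taken outside $\cM$ \cite[Thm 2.5.1]{Clarke}, and the inequality passes to the limit.

\section{Subdifferential Approximations in the Mean}\label{sec:mean}

We first reduce means over a ball to integrals along its chords. This use of integral geometry follows \cite{CCM}.

\begin{lemma}\label{lem:chords}
Suppose $F\in\cC^1$ and $\int_r^s\sigma_F(y_0+tu,\eps;u)\,dt\le A$ for every chord $\{y_0+tu:r<t<s\}$ of $B_\Delta(\bar x)$, where $\|u\|=1$. Then
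\[
\avg_{B_\Delta(\bar x)}\sigma_F(\cdot,\eps)\le\frac{nA}{2\Delta}.
\]
\end{lemma}

\begin{proof}
Let $\omega_k$ be the volume of the unit ball in $\R^k$, with $\omega_0=1$. The unit sphere has area $n\omega_n$, and $\int_{\|u\|=1}|\ip vu|\,du=2\omega_{n-1}\|v\|$. Choosing $v=\nabla F(y)^\top(w-w')$ with $\|v\|=\sigma_F(y,\eps)$ gives
\[
2\omega_{n-1}\sigma_F(y,\eps)\le\int_{\|u\|=1}\sigma_F(y,\eps;u)\,du.
\]
For fixed $u$, Fubini's theorem bounds the integral of $\sigma_F(\cdot,\eps;u)$ over the ball by $\omega_{n-1}\Delta^{n-1}A$. Hence the integral of $\sigma_F(\cdot,\eps)$ is at most $n\omega_n\Delta^{n-1}A/2$. Divide by $\omega_n\Delta^n$.
\end{proof}

The next lemma is the main step. We perturb a curve so as to select the extreme subgradients, and then integrate the chain rule along the perturbed curves. The perturbations have small total variation, by the familiar principle that variation is uniformly controlled in definable families \cite{YC}.

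\begin{lemma}\label{lem:curve}
Suppose $g$ is definable and satisfies \eqref{eq:lip}. For each $d\ge1$ there is a constant $N(g,d)$ such that, for every polynomial curve $\gamma:\R\to\R^m$ of degree at most $d$ and every $\eps>0$,
\[
\int_\R\ \max_{w,w'\in W(\gamma(t),\eps)}\ip{w-w'}{\gamma'(t)}\,dt\le N(g,d)\,\eps.
\]
\end{lemma}

\begin{proof}
Let $a^+(t)$ and $a^-(t)$ be the maximum and minimum of $\ip{w}{\gamma'(t)}$ over $W(\gamma(t),\eps)$, so that the integrand is $a^+-a^-$. Choose $e^\pm(t)$ with $\|e^\pm(t)\|_\infty\le\eps$ such that $a^\pm(t)$ is attained at some element of $\partial g(\gamma(t)+e^\pm(t))$. By (D1), this choice can be made definably in $t$, $\eps$ and the coefficients of $\gamma$. Hence there is a $k$, depending only on $g$ and $d$, such that $\R$ splits into finitely many points and at most $k$ open intervals on which all $2m$ coordinates of $e^+$ and $e^-$ are $\cC^1$ and monotone.

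Let $[r,s]$ lie in one of these intervals. Applying (D2) to the curves $\gamma+e^\pm$ gives
\[
\Big|a^\pm(t)-\frac{d}{dt}g\big(\gamma(t)+e^\pm(t)\big)\Big|\le L\|(e^\pm)'(t)\|_1\qquad\text{for almost every }t\in[r,s].
\]
By monotonicity, $\int_r^s\|(e^\pm)'\|_1\,dt\le2m\eps$. The function $\psi=g(\gamma+e^+)-g(\gamma+e^-)$ satisfies $|\psi|\le2L\eps$. Therefore
\[
\int_r^s(a^+-a^-)\,dt\le\psi(s)-\psi(r)+4mL\eps\le4(m+1)L\eps.
\]
Let $[r,s]$ exhaust each interval and sum. This proves the lemma with $N(g,d)=4(m+1)Lk$.
\end{proof}

\begin{theorem}[Mean Error for Definable $g$]\label{thm:mean}
Suppose $g$ is definable and satisfies \eqref{eq:lip}. Suppose $\bar x\in\R^n$ and $\{\tilde F_\Delta:\Delta\in(0,\bar\Delta)\}$ are models of order $p$ of $F$ at $\bar x$, with constants $\kappa_F$ and $\kappa_G$. Suppose the $p$-th derivative of each $F_i$ is $H$-Lipschitz on $B_{\bar\Delta}(\bar x)$ in the operator norm. Then
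\begin{equation}\label{eq:mean}
\avg_{B_\Delta(\bar x)}E_\Delta\le\kappa_g\Delta^p\qquad\text{for all }\Delta\in(0,\bar\Delta),
\end{equation}
where
\[
\kappa_g=L\Big(\kappa_G+\frac{2H}{p!}\Big)+\frac n2\,N(g,p)\Big(\kappa_F+\frac{H}{(p+1)!}\Big).
\]
If the models are polynomials of degree at most $d$, then $F\in\cC^1$ suffices, and \eqref{eq:mean} holds with $\kappa_g=L\kappa_G+\frac n2N(g,d)\kappa_F$.
\end{theorem}

\begin{proof}
Let $P:\R^n\to\R^m$ be a polynomial map of degree at most $d$. Lemma \ref{lem:curve}, applied to $\gamma(t)=P(y_0+tu)$, and Lemma \ref{lem:chords} give
\begin{equation}\label{eq:poly}
\avg_{B_\Delta(\bar x)}\sigma_P(\cdot,\eps)\le\frac{nN(g,d)\,\eps}{2\Delta}.
\end{equation}
Take for $P$ the Taylor polynomial of $F$ at $\bar x$ of degree $p$. On $B_\Delta(\bar x)$,
\[
|F_i-P_i|\le\frac{H\Delta^{p+1}}{(p+1)!},\qquad\|\nabla F_i-\nabla P_i\|\le\frac{H\Delta^p}{p!}.
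\]
With $\eps=(\kappa_F+H/(p+1)!)\Delta^{p+1}$, the first inequality gives $W(F(y),\kappa_F\Delta^{p+1})\subseteq W(P(y),\eps)$. The second inequality and Lemma \ref{lem:split} then give
\begin{equation}\label{eq:majorant}
E_\Delta(y)\le L\Big(\kappa_G+\frac{2H}{p!}\Big)\Delta^p+\sigma_P(y,\eps).
\end{equation}
Averaging and using \eqref{eq:poly} proves the first claim.

For the second, exchange the roles of $F$ and $\tilde F_\Delta$ in Lemma \ref{lem:split}. This gives $E_\Delta(y)\le L\kappa_G\Delta^p+\sigma_{\tilde F_\Delta}(y,\kappa_F\Delta^{p+1})$, and \eqref{eq:poly} applies with $P=\tilde F_\Delta$.
\end{proof}

The constant $\kappa_g$ involves no rank or transversality condition on $\nabla F$, and it does not deteriorate as $\bar x$ approaches a kink of $f$. By Markov's inequality, for any $\theta\in(0,1)$ we have $E_\Delta\le\kappa_g\Delta^p/\theta$ outside a fraction $\theta$ of the trust region. Since the right side of \eqref{eq:majorant} does not involve the model, one exceptional set serves all models with the given constants.

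For the two outer functions discussed in \cite{Hare}, the constant is explicit.

\begin{proposition}\label{prop:explicit}
Suppose $p=1$ and $g$ is the max-function $(L=1)$ or the $\ell_1$ norm $(L=m)$. Under the hypotheses of Theorem \ref{thm:mean}, the bound \eqref{eq:mean} holds with
\[
\kappa_g=L(\kappa_G+2H)+nm(2\kappa_F+H).
\]
\end{proposition}

\begin{proof}
We show that $N(g,1)=4m$ is admissible. Let $\gamma$ be affine. For the $\ell_1$ norm, the integrand in Lemma \ref{lem:curve} is the sum of $2|\gamma_i'|$ over those $i$ with $|\gamma_i(t)|\le\eps$. Each $i$ contributes at most $4\eps$ to the integral.

For the max-function, put $h_i=\max_j\gamma_j-\gamma_i$. If $i$ is active at some $\gamma(t)+e$ with $\|e\|_\infty\le\eps$, then $h_i(t)\le2\eps$. Also $\gamma_i'-\gamma_j'=h_j'-h_i'$ almost everywhere. So the integrand is at most the sum of $|h_i'(t)|$ over those $i$ with $h_i(t)\le2\eps$. As $h_i$ is convex and nonnegative, each $i$ again contributes at most $4\eps$.
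\end{proof}

\begin{example}[Sharpness of Theorem \ref{thm:mean}]\label{ex:sharp}
Let $\bar x=0$ and $\Delta<1$. Take $n=m=1$, $g=|\cdot|$, $F(y)=y$ and $\tilde F_\Delta=F+\Delta^{p+1}$. Then $E_\Delta=2$ on $[-\Delta^{p+1},0]$ and $E_\Delta=0$ elsewhere, so the mean of $E_\Delta^s$ is $2^{s-1}\Delta^p$. The order in \eqref{eq:mean} is therefore optimal, and it is lost if the mean is replaced by an $L^s$ mean with $s>1$.

The factor $n$ is also needed when $p\ge2$. Fix $\Delta$, keep $g=|\cdot|$, and take $F(y)=a(\|y\|^2-\Delta^2)$ on $\R^n$, so that $H=0$. For $\tilde F_\Delta=F+\Delta^{p+1}$ we have $E_\Delta(y)=4a\|y\|$ on the shell $\Delta^2-\Delta^{p+1}/a<\|y\|^2<\Delta^2$. The mean of $E_\Delta$ tends to $2n\Delta^p$ as $a\to\infty$.

Finally, no bound on the distance between graphs holds in this generality. For $g(z)=|z_1|-|z_2|$, $F(y)=(y,y)$ and $\tilde F_\Delta(y)=(y+\Delta^{p+1},y)$, we have $f\equiv0$, whereas $\tilde f_\Delta'=2$ on $(-\Delta^{p+1},0)$.\qed
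\end{example}

We now consider convex $g$ that need not be definable. Suppose each $\nabla F_i$ is $H$-Lipschitz on a ball containing $y$ and $y'$. For any $e\in\R^m$ and $w\in\partial g(F(y)+e)$, convexity and Taylor's theorem give
\begin{equation}\label{eq:weak}
g(F(y')+e)\ge g(F(y)+e)+\ip{\nabla F(y)^\top w}{y'-y}-\tfrac12LH\|y'-y\|^2.
\end{equation}
This yields the square-root rate of \cite{CCM}, although $\tilde f_\Delta$ need not be even weakly convex.

\begin{theorem}[Mean Error for Convex $g$]\label{thm:convexmean}
Suppose $g$ is convex and satisfies \eqref{eq:lip}. Suppose $\bar\Delta\le1$ and each $\nabla F_i$ is bounded by $J$ and $H$-Lipschitz on $B_{2\bar\Delta}(\bar x)$. Then models of order $p$ of $F$ at $\bar x$ satisfy
\[
\avg_{B_\Delta(\bar x)}E_\Delta\le L\kappa_G\Delta^p+nL(J+H+4\kappa_F)\Delta^{p/2}\qquad\text{for all }\Delta\in(0,\bar\Delta).
\]
\end{theorem}

\begin{proof}
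Put $\eps=\kappa_F\Delta^{p+1}$ and $\tau=\Delta^{1+p/2}\le\Delta$. Fix a chord as in Lemma \ref{lem:chords}, and let $\psi(t)=f(y_0+(t+\tau)u)-f(y_0+tu)$. Then $|\psi|\le LJ\tau$ on $(r-\tau,s)$. At $y=y_0+tu$, apply \eqref{eq:weak} to one element of $W(F(y),\eps)$ with $y'=y+\tau u$, and to another with $y'=y-\tau u$. Adding, and using $|g(F+e)-f|\le L\eps$, we obtain
\[
\tau\,\sigma_F(y,\eps;u)\le\psi(t)-\psi(t-\tau)+4L\eps+LH\tau^2.
\]
Now $\int_r^s(\psi(t)-\psi(t-\tau))\,dt=\int_{s-\tau}^s\psi-\int_{r-\tau}^r\psi\le2LJ\tau^2$. Also $s-r\le2\Delta$ and $\eps\Delta=\kappa_F\tau^2$. Hence Lemma \ref{lem:chords} applies with $A=2L(J+H+4\kappa_F)\tau$, and Lemma \ref{lem:split} completes the proof.
\end{proof}

The exponent $p/2$ cannot be raised, even for a fixed $g$ and affine $F$ and $\tilde F_\Delta$.

\begin{example}[Importance of definability]\label{ex:definable}
For $k\ge1$ let $I_k=(2^{-k},2^{1-k})$. Let $\varphi=2^k/k^2$ on $I_k$ and $\varphi=0$ elsewhere, and put $b(y)=\int_0^y\int_0^t\varphi(s)\,ds\,dt$. Divide $I_k$ into $\nu_k=\lceil2^{kp/2}\rceil$ equal pieces. Let $a$ be the linear interpolant of $b$ on each piece, and let $a=b$ outside $(0,1)$. Both functions are convex and Lipschitz, and on $I_k$
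\[
0\le a(y)-b(y)\le\frac{2^{-k}}{8k^2\nu_k^2}<y^{p+1},\qquad\int_{I_k}|a'-b'|=\frac{2^{-k}}{4k^2\nu_k}.
\]
Take $g(z)=\max\{a(z_1),b(z_1)+z_2\}$, $F(y)=(y,0)$, $\tilde F_\Delta(y)=(y,\Delta^{p+1})$ and $\bar x=0$. On $B_\Delta(0)$ we have $f=a$ and $\tilde f_\Delta=b+\Delta^{p+1}$. For $\Delta<1$, choose $k$ with $2^{1-k}\le\Delta<2^{2-k}$. Integrating over $I_k$ gives, for a constant $c>0$,
\[
\avg_{B_\Delta(0)}E_\Delta\ge\frac1{32k^2\nu_k}\ge\frac{c\,\Delta^{p/2}}{\log^2(2/\Delta)}.
\]
Thus the mean error is not $O(\Delta^s)$ for any $s>p/2$.\qed
\end{example}

Averaging also lets us reach the boundary of $\dom g$. Let $g$ equal a definable Lipschitz function $g_0$ on a closed convex set $C$, and $\infty$ elsewhere. Define $E_\Delta(y)$ as before if $F(y)$ and $\tilde F_\Delta(y)$ both lie in $\inte C$. Put $E_\Delta(y)=0$ if both lie outside $C$, since both subdifferentials are then empty. In every other case put $E_\Delta(y)=\infty$.

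\begin{corollary}[Focal Points on the Boundary]\label{cor:boundary}
For such $g$, suppose $F\in\cC^{p,1}$, $F(\bar x)$ lies on the boundary of $C$, and $F(\bar x)+\nabla F(\bar x)u\in\inte C$ for some $u\in\R^n$. Then models of order $p$ satisfy
\[
\avg_{B_\Delta(\bar x)}\min\{1,E_\Delta\}=O(\Delta^p).
\]
\end{corollary}

\begin{proof}
Put $z_0=F(\bar x)+\nabla F(\bar x)u$ and $b(z)=\inf\{\lambda>0:z-z_0\in\lambda(C-z_0)\}-1$. This function is convex and Lipschitz. It is negative on $\inte C$, zero on the boundary, and positive outside $C$. Every $w\in\partial b(F(\bar x))$ satisfies $\ip{w}{\nabla F(\bar x)u}\le b(z_0)=-1$. Since $\partial b$ is bounded with closed graph, $\ip{w}{\nabla F(y)u}\le-1/2$ for all $y$ near $\bar x$ and $w\in\partial b(F(y))$. So, near $\bar x$, the function $t\mapsto b(F(y+tu))$ decreases at rate at least $1/2$.

If $E_\Delta(y)=\infty$, then $|b(F(y))|\le|b(F(y))-b(\tilde F_\Delta(y))|=O(\Delta^{p+1})$. Such points occupy length $O(\Delta^{p+1})$ on each chord parallel to $u$, and hence a fraction $O(\Delta^p)$ of the ball. At the remaining points, $E_\Delta$ is at most the error for $g_0$, which Theorem \ref{thm:mean} controls.
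\end{proof}

Each of the four counterexamples in \cite{Hare} falls under Theorem \ref{thm:mean} or Corollary \ref{cor:boundary}.

\section{Uniform Subdifferential Approximations}\label{sec:uniform}

The counterexamples in \cite{Hare} all place the focal point at a kink of $f$ or on the boundary of its domain. We now show that the focal points at which a uniform bound fails form a null set. This does not follow from the almost everywhere smoothness of $g$, because $F$ may map a set of positive measure into the kinks of $g$.

\begin{theorem}[Uniform Error at Almost Every Focal Point]\label{thm:uniform}
Suppose $F\in\cC^{p,1}$ and $g$ satisfies \eqref{eq:lip}. Suppose that either
\begin{enumerate}
\item[(a)] $g$ is convex and $p=1$, or
\item[(b)] $g$ is definable.
\end{enumerate}
Then there is a Lebesgue null set $Z\subset\R^n$, depending only on $g$, $F$ and $p$, such that for every $\bar x\notin Z$, all models of order $p$ of $F$ at $\bar x$ with constants $\kappa_F,\kappa_G$ satisfy
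\begin{equation}\label{eq:uniform}
\sup_{y\in B_\Delta(\bar x)}E_\Delta(y)\le\big(\mu(F(\bar x))\,\kappa_G+o(1)\big)\Delta^p\qquad\text{as }\Delta\searrow0.
\end{equation}
The term $o(1)$ depends on the models only through $\kappa_F$ and $\kappa_G$. The constant $\mu(F(\bar x))\kappa_G$ is optimal for every $\bar x\notin Z$ and all $\kappa_F,\kappa_G>0$.

In case (b), the left side of \eqref{eq:uniform} is $O(\Delta^p)$ for all $\bar x$ outside a countable union of $\cC^1$ hypersurfaces, which again does not depend on the models.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:split} and the upper semi-continuity of $\mu$, the bound \eqref{eq:uniform} follows from
\begin{equation}\label{eq:goal}
\sup_{y\in B_\Delta(\bar x)}\sigma_F(y,\kappa\Delta^{p+1})=o(\Delta^p)\qquad\text{for every }\kappa>0.
\end{equation}
Let $Z$ be the set of $\bar x$ at which \eqref{eq:goal} fails. We show that it is null in each case.

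\medskip\noindent\emph{Case (a).}
The idea is that, at a typical focal point, shifting $F$ by $O(\Delta^2)$ changes $f$ only by a constant, up to $o(\Delta^2)$.

By \eqref{eq:weak} with $e=0$, on any ball the function $f+\frac12LH\|\cdot\|^2$ is convex for a suitable $H$. Alexandrov's theorem \cite[\S6.4]{EG} therefore gives, for almost every $\bar x$, a quadratic polynomial $q$ with
\[
f(y)=q(y)+o(\|y-\bar x\|^2).
\]
For $e\in\R^m$ let $h_e(y)=\max\{\ip we:w\in\partial g(F(y))\}$, which is bounded and upper semi-continuous in $y$. Almost every $\bar x$ is a Lebesgue point of $h_e$ for all $e\in\mathbb Q^m$. Fix $\bar x$ with both properties, and put
\[
\eta(y)=\sup_{\|e\|_\infty\le1}|h_e(y)-h_e(\bar x)|.
\]
Since $h_e(y)$ is $L$-Lipschitz in $e$, restricting $e$ to a finite rational $\delta$-net changes this supremum by at most $2L\delta$. It follows that $\avg_{B_r(\bar x)}\eta\to0$ as $r\searrow0$.

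Fix $\kappa>0$ and define
\[
R_e(y)=g(F(y)+e)-q(y)-h_e(\bar x).
\]
The $o(\cdot)$ terms below are uniform over $\|e\|_\infty\le\kappa\Delta^2$ and $y\in B_{3\Delta}(\bar x)$. For $w\in\partial g(F(y)+e)$, convexity gives
\[
h_e(y)\le g(F(y)+e)-f(y)\le\ip we.
\]
As $\partial g$ is bounded with closed graph, $\dist(w,\partial g(F(\bar x)))=o(1)$, so $\ip we\le h_e(\bar x)+o(\Delta^2)$. Consequently,
\begin{equation}\label{eq:sandwich}
-\kappa\Delta^2\eta(y)-o(\Delta^2)\le R_e(y)\le o(\Delta^2).
\end{equation}
Put $K=LH+\|\nabla^2q\|$ and $\xi=\nabla F(y)^\top w-\nabla q(y)$. For $y,y'\in B_{3\Delta}(\bar x)$, inequality \eqref{eq:weak} gives
\begin{equation}\label{eq:R}
R_e(y')\ge R_e(y)+\ip{\xi}{y'-y}-\tfrac12K\|y'-y\|^2.
\end{equation}

The lower bound in \eqref{eq:sandwich} is useful only where $\eta$ is small, so we use \eqref{eq:R} to extend it. Fix $t\in(0,1)$ and let $y\in B_\Delta(\bar x)$. The ball $B_{t\Delta}(y)\subset B_{2\Delta}(\bar x)$ contains a point $y_1$ with
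\[
\eta(y_1)\le(2/t)^n\avg_{B_{2\Delta}(\bar x)}\eta=o(1).
\]
Let $y_2=2y_1-y\in B_{3\Delta}(\bar x)$. Apply \eqref{eq:R} with base point $y_1$ to the two points $y$ and $y_2$, and add. The linear terms cancel, and \eqref{eq:sandwich} yields
\[
R_e(y)\ge2R_e(y_1)-R_e(y_2)-Kt^2\Delta^2\ge-Kt^2\Delta^2-o(\Delta^2).
\]
If $\xi\ne0$, take $y'=y+t\Delta\xi/\|\xi\|$ in \eqref{eq:R} to obtain
\[
t\Delta\|\xi\|\le R_e(y')-R_e(y)+\tfrac12Kt^2\Delta^2\le\tfrac32Kt^2\Delta^2+o(\Delta^2).
\]
Thus every element of $\nabla F(y)^\top W(F(y),\kappa\Delta^2)$ is within $(\frac32Kt+o(1))\Delta$ of $\nabla q(y)$, uniformly over $y\in B_\Delta(\bar x)$. Letting $\Delta\searrow0$ and then $t\searrow0$ proves \eqref{eq:goal}.

\medskip\noindent\emph{Case (b).}
We show that $F$ is typically tangent, to high order, to the manifold containing its value. A first-order version of this idea underlies the chain rule of Ambrosio and Dal Maso \cite{ADM}.

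Using straightening charts, cover each manifold $\cM$ in (D3) by countably many open sets $O$, each carrying a $\cC^{p+1}$ map $\pi:O\to\cM$ that fixes $\cM\cap O$. The sets $S=F^{-1}(\cM\cap O)$ form a countable cover of $\R^n$, so it suffices to treat one of them. On the open set $F^{-1}(O)$, put $G=\pi\circ F$ and $\Phi=F-G$. Then $\Phi$ is $\cC^{p,1}$ and vanishes on $S$.

Let $S_0$ be the Borel set of points of $S$ where all partial derivatives of $\Phi$ of order at most $p$ vanish. Each point of $S\setminus S_0$ lies in a set $\{\psi=0,\ \nabla\psi\ne0\}$, where $\psi$ is a partial derivative of a component of $\Phi$ of order between $0$ and $p-1$. There are finitely many such sets. Each is a $\cC^1$ hypersurface, and hence null.

Let $\bar x\in S_0$ and put $r(\Delta)=\sup\{\dist(y,S_0):y\in B_\Delta(\bar x)\}\le\Delta$. Taylor expansion about points of $S_0$ gives, uniformly over $y\in B_\Delta(\bar x)$,
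\[
\|\Phi(y)\|=O(r(\Delta)^{p+1}),\qquad\|\nabla\Phi(y)\|=O(r(\Delta)^p).
\]
Any $w,w'\in W(F(y),\kappa\Delta^{p+1})$ are therefore subgradients of $g$ at points within $O(\Delta^{p+1})$ of $z=G(y)\in\cM$. By (D3) at $\bar z=F(\bar x)$, we have $\|\Pi_z(w-w')\|=O(\Delta^{p+1})$. The columns of $\nabla G(y)$ are tangent to $\cM$ at $z$, so
\[
\nabla F(y)^\top(w-w')=\nabla G(y)^\top\Pi_z(w-w')+\nabla\Phi(y)^\top(w-w')=O\big(\Delta^{p+1}+r(\Delta)^p\big).
\]
This is $O(\Delta^p)$ for every $\bar x\in S_0$, which with Lemma \ref{lem:split} proves the last statement of the theorem. Almost every point of $S_0$ is a density point of $S_0$. At such a point $r(\Delta)=o(\Delta)$, since otherwise $B_{2\Delta}(\bar x)\setminus S_0$ would contain a ball of radius comparable to $\Delta$ along a sequence $\Delta\searrow0$. This proves \eqref{eq:goal}.

\medskip\noindent\emph{Optimality of the constant.}
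The set $\partial g(F(\bar x))$ is the convex hull of limits of gradients of $g$, so $\mu(F(\bar x))$ is attained at such a limit. Hence we can choose $e_\Delta$ with $\|e_\Delta\|_\infty\le\frac12\kappa_F\Delta^{p+1}$ such that $w_\Delta=\nabla g(F(\bar x)+e_\Delta)$ exists and $\|w_\Delta\|_1\to\mu(F(\bar x))$. For a unit vector $u$, the maps
\[
\tilde F^\pm_\Delta(y)=F(y)+e_\Delta\pm\tfrac12\kappa_F\Delta^{p+1}\sin\Big(\frac{2\kappa_G\ip{u}{y-\bar x}}{\kappa_F\Delta}\Big)\sign(w_\Delta)
\]
satisfy Definition \ref{def:models}, where the sign is taken componentwise. The functions $g\circ\tilde F^\pm_\Delta$ have gradients $\nabla F(\bar x)^\top w_\Delta\pm\kappa_G\Delta^p\|w_\Delta\|_1u$ at $\bar x$. For each $\Delta$, one of these is at distance at least $\kappa_G\Delta^p\|w_\Delta\|_1$ from a given $v\in\partial f(\bar x)$. Selecting that sign gives models for which \eqref{eq:uniform} is an asymptotic equality.
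\end{proof}

We always have $|f-\tilde f_\Delta|\le L\kappa_F\Delta^{p+1}$ on $B_\Delta(\bar x)$. So, at almost every focal point, $\tilde f_\Delta$ satisfies both inequalities of Definition \ref{def:models} as a model of $f$, with arbitrary subgradients in place of gradients. The leading constant does not involve $\kappa_F$, and it is at most the constant in \eqref{eq:hare}.

The next example shows that case (a) does not extend to higher orders.

\begin{example}[Importance of $p=1$ for convex $g$]\label{ex:order}
Let $n=m=1$, $F(y)=y$ and $\tilde F_\Delta=F+\Delta^{p+1}$. The function
\[
g(z)=\sum_{k\ge1}k^{-2}2^{-k}\sum_{j=0}^{2^k}|z-j2^{-k}|
\]
is convex and Lipschitz. Let $\bar x\in(0,1)$ and $2^{-k}\le\Delta<2^{1-k}$ with $k\ge1$. Then $B_\Delta(\bar x)$ contains a point $y=j2^{-k}\in[0,1]$, at which the interval $\partial f(y)$ has length at least $2^{1-k}k^{-2}$. By monotonicity, $\partial\tilde f_\Delta(y)$ lies to the right of this interval. The Hausdorff distance between the two sets is therefore at least $\Delta/k^2$, where $k=O(\log(2/\Delta))$. Whatever $p$ is, no exponent above $1$ is possible at any $\bar x\in(0,1)$.\qed
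\end{example}

Finally, for general fully linear models, a H\"older gradient cannot replace the Lipschitz gradient in Theorem \ref{thm:mean} or Theorem \ref{thm:uniform}.

\begin{example}[Importance of a Lipschitz gradient]\label{ex:holder}
Fix $\alpha\in(0,1)$ and $\beta\in(1+\alpha,2)$. Put $\ell_k=c\,2^{-\beta k/(1+\alpha)}$, with $c>0$ so small that $\sum_{k\ge1}2^{k-1}\ell_k\le1/2$. Starting from $[0,1]$, remove at stage $k$ a central open gap of length $\ell_k$ from each of the $2^{k-1}$ remaining intervals. This leaves a Cantor set $S$ of measure at least $1/2$. On each gap $(a,a+\ell_k)$ define
\[
F(a+s\ell_k)=-\ell_k^{1+\alpha}s^2(1-s)^2,\qquad0<s<1,
\]
and put $F=0$ elsewhere. Then $F\in\cC^1$ and $F'$ is $\alpha$-H\"older. Take $g=|\cdot|$ and $\tilde F_\Delta=F+\Delta^2$.

Let $\bar x\in S$. Let $k$ be least with $2^{-k}<\Delta$, and let $j$ be least with $\ell_j^{1+\alpha}\le\Delta^2$. Then $2^j$ has order $\Delta^{-2/\beta}$, so $j>k$ for small $\Delta$, and $B_\Delta(\bar x)$ contains at least $2^{j-1-k}$ gaps of stage $j$. On each of them $f=-F$ and $\tilde f_\Delta=F+\Delta^2$. Hence $E_\Delta=2|F'|$ there, and its integral over the gap is $\ell_j^{1+\alpha}/4$, which has order $\Delta^2$. The mean of $E_\Delta$ is thus at least a constant multiple of $\Delta^{2-2/\beta}$. Since $2-2/\beta<1$, both \eqref{eq:mean} and \eqref{eq:uniform} fail for $p=1$ at every $\bar x\in S$.\qed
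\end{example}

\section{Conclusions and Extensions}\label{sec:conclusions}

The order of accuracy that Hare obtained at an interpolated focal point persists on the whole trust region, without interpolation, in two senses. It holds in the mean at every focal point when $g$ is definable. It holds uniformly at almost every focal point when $g$ is convex or definable.

These results have different uses. Theorem \ref{thm:uniform} gives the optimal constant, but its remainder is not uniform in $\bar x$, and its exceptional set contains every kink of $f$. Theorem \ref{thm:mean} holds at and near kinks with a single constant, so it is the relevant bound for a method that samples model subgradients near a nonsmooth minimizer. We have not determined the best value of $N(g,p)$. A logarithmic gap also remains between Theorem \ref{thm:convexmean} and Example \ref{ex:definable}.

The two classes of outer functions can be combined. Since $\partial(g_1\pm g_2)\subseteq\partial g_1\pm\partial g_2$, the quantity $\sigma_F$ for a sum or difference is at most the sum of the corresponding quantities for its terms. Property \eqref{eq:goal} is therefore preserved by these operations. In particular, \eqref{eq:uniform} holds with $p=1$ at almost every focal point whenever $g=g_1-g_2+g_3$, where all three terms are Lipschitz, $g_1$ and $g_2$ are convex, and $g_3$ is definable.

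\end{document}
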